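\documentclass[10pt]{article}
\usepackage[a4paper]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amsthm,amssymb,algorithm,algorithmic,float,enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\mcA}{\mathcal A}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\wgap}{wgap}
\setlist[enumerate]{label=(\roman*),leftmargin=2em,itemsep=2pt,topsep=3pt}
\allowdisplaybreaks

\title{First-Order Methods for Nonsmooth Convex--Concave Minimax Optimization with an Unknown Partition of the Variables}
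\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We ask whether a minimax method has to know which variables are minimized and which are maximized. Suppose first that the oracle returns the saddle operator. For composite strongly convex--strongly concave problems, we give a method that treats all variables alike and still attains the optimal factor $L/\sqrt{\mu_x\mu_y}$, whereas existing methods for monotone inclusions have the factor $L/\min\{\mu_x,\mu_y\}$. Suppose next that the oracle returns only an unsigned gradient or subgradient, and that the problem is merely convex--concave. We show that an extragradient method with fractional memory reaches duality gap $\epsilon$ with $\widetilde O(\epsilon^{-3})$ evaluations for smooth problems and $\widetilde O(\epsilon^{-6})$ for nonsmooth ones, in any dimension. The analysis uses one three-point inequality, and the exponent $3$ is optimal for deterministic methods on the operators that satisfy it. For general monotone operators with unknown signs, the deterministic complexity is exponential in $1/\epsilon$, and for nonconvex--strongly concave problems it grows with the dimension. Our methods provide accuracy certificates that can be checked without the partition.
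\end{abstract}

\noindent\textbf{Keywords:} Minimax optimization, monotone inclusion, unknown partition, accelerated proximal methods, fractional summation, oracle complexity.

\medskip
\noindent\textbf{Mathematics Subject Classification:} 90C47, 90C25, 90C60, 47H05.

\section{Introduction}
We study the minimax problem
\begin{equation}\label{eq:prob}
\min_{x\in X}\max_{y\in Y}H(x,y)
\end{equation}
when the method is not told which variables are which. Unless stated otherwise, the following assumption is in force.

\begin{assumption}\label{ass:main}
\begin{enumerate}
\item $X$ and $Y$ are orthogonal complements in $\R^d$. We write $u\in\R^d$ as $u=(x,y)$ and let $J(x,y)=(x,-y)$. The method is given neither these subspaces nor their dimensions.
\item $H$ is convex in $x$, concave in $y$, and has a saddle point $u^*$.
\end{enumerate}
\end{assumption}

This situation arises in two ways. A general-purpose solver for monotone inclusions receives the \emph{saddle operator} $J\nabla H=(\nabla_xH,-\nabla_yH)$ as a black box. A search for a critical point of an energy function receives the \emph{unsigned gradient} $\nabla H$. If $J$ is known, the two oracles are equivalent. Under Assumption~\ref{ass:main} they are not, and we study both.

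Consider first the saddle operator. Let $H$ be $L$-smooth, $\mu_x$-strongly convex and $\mu_y$-strongly concave (SCSC), with $\mu_y\le\mu_x$. Methods for strongly monotone inclusions have a complexity proportional to $L/\mu_y$. The optimal factor is $L/\sqrt{\mu_x\mu_y}$~\cite{ibrahim,zhz}. It was attained up to logarithms in~\cite{ljj} and exactly in~\cite{kg}; see~\cite{zx} for a single-loop method and~\cite{podl} for separate smoothness constants. Ke, Mei and Zhang~\cite{kmz} recently showed that, for composite problems, a residual of norm at most $\epsilon$ can be found with
\begin{equation}\label{eq:kmz}
O\!\left(\frac{L}{\sqrt{\mu_x\mu_y}}\left(1+\log\left(1+\frac{\mu_y\norm{u^0-u^*}}{\epsilon}\right)\right)\right)
\end{equation}
evaluations. They also gave variants that need no problem constants.

Our question comes from the design of their methods. Nearly all oracle calls are made by a subsolver for monotone inclusions, which never sees the partition. The partition enters only in the outer loops, where the blocks receive different proximal terms and corrections, and quadratics of opposite signs are added. One may therefore ask whether the partition can be dispensed with as the constants were. Shugart and Altschuler~\cite{sa2} call a method \emph{symmetric} if its iterates lie in the initial point plus the span of the values of the saddle operator. For quadratics with $\mu_x=\mu_y$, they show that symmetry costs a factor $3\sqrt3/4$; see also~\cite{azizian} for spectral analyses of such methods. For $\mu_y\ll\mu_x$, the known bounds leave a gap of $\sqrt{\mu_x/\mu_y}$. We close it.

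Consider next the unsigned gradient. For quadratic $H$, MINRES~\cite{ps} and the Chebyshev stepsize schedules of~\cite{sa1} do not need $J$. For nonquadratic $H$, that schedule may fail, and the one proposed in its place uses $J$~\cite{sa1}. Minimizing $\norm{\nabla H}^2$ avoids $J$, but its guarantees require a nondegenerate Hessian~\cite{alw}, and it stalls wherever $H$ is locally affine. Dimer-type methods~\cite{dimer,yzz} track the unstable directions and take their number as an input. The degenerate case cannot be reduced to the nondegenerate one in the usual way, since the regularizer $\norm x^2-\norm y^2$ is unknown. We show that it can nevertheless be solved at a polynomial rate.

Our contributions are as follows.
\begin{itemize}
\item For composite SCSC problems, we attain the bound~\eqref{eq:kmz} by a symmetric method (Theorems~\ref{thm:contract} and~\ref{thm:scsc}). Thus symmetry costs at most a constant factor, for every curvature ratio and for nonquadratic problems.
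\item For convex--concave problems accessed through unsigned subgradients, we obtain a duality gap of
\[
\widetilde O\bigl(LR^2N^{-1/3}+MRN^{-1/6}\bigr)
\]
with $4N$ evaluations (Theorem~\ref{thm:frac}). Here $R$ bounds the initial distance, and $L$ and $M$ measure the smooth and nonsmooth parts. We know of no earlier dimension-free guarantee for this oracle on general convex--concave problems, smooth or not.
\item We prove three lower bounds for deterministic methods with the unsigned oracle (Theorems~\ref{thm:lower} and~\ref{thm:nc}). If only the monotonicity of the saddle operator is available, no rate better than $1/\log N$ is possible. So in this model minimax problems are exponentially easier than monotone equations. For the operator class covered by our analysis, the rate $N^{-1/3}$ is optimal up to logarithms. Without convexity in $x$, no dimension-free rate exists.
\end{itemize}
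We do not determine the optimal exponents for the unsigned gradients of convex--concave functions themselves. In the smooth case the exponent of $1/\epsilon$ is at most $3$ by our result, and at least $1$ by the bounds for a known partition~\cite{nem92,ox}.

Subsection~\ref{sec:not} fixes the notation. Section~\ref{sec:op} treats the saddle operator, and Section~\ref{sec:grad} treats the unsigned gradient. All proofs are collected in Section~\ref{sec:proofs}.

\subsection{Notation and preliminaries}\label{sec:not}
Vector norms are Euclidean. For matrices, $\norm\cdot$ is the operator norm and $\norm\cdot_*$ is its dual, the nuclear norm. We write $r_x,r_y$ for the components of $r$ in $X,Y$, and $t_+=\max\{t,0\}$. The notation $\widetilde O$ hides logarithmic factors. A \emph{reflection} is a symmetric orthogonal matrix, such as $J$.

Let $T(u)=\partial_xH(u)\times\partial_y(-H)(u)$. This operator is monotone, and $0\in T(u^*)$. Suppose that $H$ is $\mu_x$-strongly convex and $\mu_y$-strongly concave, where $\mu_x,\mu_y\ge0$. Let $r\in T(u)$ and $r'\in T(u')$. Bounding $H(x',y)$ from below by means of $r_x$ and from above by means of $r'_y$ gives
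\begin{equation}\label{eq:basic}
H(u)-H(u')\le\ip{r_x}{x-x'}-\ip{r'_y}{y-y'}-\frac{\mu_x}2\norm{x-x'}^2-\frac{\mu_y}2\norm{y-y'}^2.
\end{equation}

\begin{definition}
A point $u$ is \emph{$\epsilon$-stationary} if $\norm r\le\epsilon$ for some $r\in T(u)$. Given $u^0$ and $R>0$, the \emph{duality gap} of $H$ and the \emph{weak gap} of an operator $JG$ at $u=(x,y)$ are
\[
\gap_R(u)=\sup_{\norm{v-u^0}\le R}\{H(x,v_y)-H(v_x,y)\},\qquad
\wgap_R(u)=\sup_{\norm{v-u^0}\le R}\ip{JG(v)}{u-v}.
\]
\end{definition}

\section{First-order methods based on the saddle operator}\label{sec:op}
This section concerns the composite problem studied in~\cite[Section~2]{kmz}.

\begin{assumption}\label{ass:scsc}
$H(x,y)=f(x,y)+p(x)-q(y)$, where $p$ and $q$ are proper, closed and convex. On $\mathcal D=\dom p\times\dom q$, the function $f$ is $\mu_x$-strongly convex in $x$ and $\mu_y$-strongly concave in $y$, and $\nabla f$ is $L$-Lipschitz, with $0<\mu_y\le\mu_x\le L$.
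\end{assumption}

Then $T=F+B$ with $F=J\nabla f$ and $B=\partial p\times\partial q$. The method may evaluate $F$ on $\mathcal D$ and $(I+\gamma B)^{-1}$ for any $\gamma>0$. Our evaluation counts apply to each of these two oracles. Replacing $H$ by $-H$ and exchanging $X$ and $Y$ leaves $F$ and $B$ unchanged, so the method need not know which block has the larger curvature.

We use the same kind of subsolver as~\cite{kmz}. Composite versions of the extra anchored gradient method~\cite{yr} qualify; see~\cite[Assumption~3 and Remark~2]{kmz}.

\begin{assumption}\label{ass:sub}
There are a method $\mcA$ and absolute constants $N_{\mcA},C_{\mcA}$ with the following property. Let $F'$ be strongly monotone and $L'$-Lipschitz on $\dom B$, and let $0\in(F'+B)(w)$. Started at $v\in\dom B$, one run of $\mcA$ produces, for each $\vartheta>0$, a pair $(u,e)$ with $e\in(F'+B)(u)$ and $\norm e\le\vartheta\norm{v-w}$ within $N_{\mcA}+\lceil C_{\mcA}L'/\vartheta\rceil$ evaluations. It accesses the problem only through $F'$ and the resolvent of $B$.
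\end{assumption}

\subsection{A symmetric accelerated proximal method for SCSC problems}\label{sec:contract}
The accelerated proximal methods of G\"uler~\cite{guler} and Monteiro and Svaiter~\cite{ms} are designed for the subdifferential of a convex function. We apply such a method directly to $T$. This works because every $r\in T(u)$ behaves like a subgradient of a strongly convex function up to an error $4\norm r^2/\mu_x$ (Lemma~\ref{lem:phi}). A proximal step of length $16/\mu_x$ is long enough to absorb this error.

\begin{algorithm}[H]
\caption{A symmetric accelerated proximal method}\label{alg:contract}
\begin{algorithmic}[1]
\REQUIRE $F$, $B$, $L$, $\mu_x$, $\mu_y$, and $u^0\in\mathcal D$.
\STATE Set $K=\lceil12\sqrt{\mu_x/\mu_y}\rceil$, $\lambda=\mu_x/16$, $\tau=K^{-2}$, $\gamma=\tau/(L+\lambda)$, and $z^0=u^0$.
\FOR{$k=0,\ldots,K-1$}
\STATE Set $c^k=(ku^k+2z^k)/(k+2)$ and $F_k(u)=F(u)+\lambda(u-c^k)$.
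\STATE Run $\mcA$ on $F_k+B$ from $\hat c^k=(I+\gamma B)^{-1}(c^k-\gamma F_k(u^k))$. Stop at the first pair $(u^{k+1},e^{k+1})$ for which $r^{k+1}=e^{k+1}-\lambda(u^{k+1}-c^k)$ satisfies
\begin{equation}\label{eq:test}
8\norm{e^{k+1}}\le\norm{r^{k+1}}+\lambda\tau\norm{u^k-c^k}.
\end{equation}
\STATE Set $z^{k+1}=z^k-4(k+1)r^{k+1}/\mu_x$.
\ENDFOR
\STATE Output $(u^K,r^K)$.
\end{algorithmic}
\end{algorithm}

\begin{remark}
The center $c^k$ may lie outside $\mathcal D$. We handle this as in~\cite{kmz}, by a short resolvent step and a small additive term in~\eqref{eq:test}.
\end{remark}

Algorithm~\ref{alg:contract} has the contraction property of~\cite[Theorem~1]{kmz}. We prove this in Subsection~\ref{pf:contract}.

\begin{theorem}\label{thm:contract}
Suppose that Assumptions~\ref{ass:scsc} and~\ref{ass:sub} hold, and let $C_0=13(N_{\mcA}+340C_{\mcA}+2)$. Then Algorithm~\ref{alg:contract} uses at most $C_0L/\sqrt{\mu_x\mu_y}$ evaluations, and its output satisfies
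\[
r^K\in T(u^K),\qquad\norm{u^K-u^*}\le\frac18\norm{u^0-u^*},\qquad\norm{r^K}\le\frac{\mu_x}{32}\norm{u^0-u^*}.
\]
\end{theorem}

\subsection{A symmetric regularization method for SCSC problems}\label{sec:scsc}
To replace $\mu_x$ by $\mu_y$ in the residual bound, we accumulate regularization terms, following~\cite{az,loz,kmz}. This step needs no partition: adding $\nu(u-v)$ to $F$ adds $\frac\nu2(\norm{x-v_x}^2-\norm{y-v_y}^2)$ to $f$.

\begin{algorithm}[H]
\caption{A symmetric method for SCSC minimax optimization}\label{alg:scsc}
\begin{algorithmic}[1]
\REQUIRE $F$, $B$, $L$, $\mu_x$, $\mu_y$, $u^0\in\mathcal D$, and $\epsilon>0$.
\STATE Set $m=\lfloor\log_4(\mu_x/\mu_y)\rfloor$, $\nu_j=3\cdot4^{j-1}\mu_y$, and $\sigma_i=\sum_{j=1}^i\nu_j=(4^i-1)\mu_y$.
\FOR{$t=1,2,\ldots$}
\STATE Set $v^0=u^{t-1}$. For $i=0,\ldots,m$, let $(v^{i+1},e^{i+1})$ be the output of Algorithm~\ref{alg:contract} started at $v^i$, with $F$ replaced by $F+\sum_{j=1}^i\nu_j(\cdot-v^j)$ and with parameters $(L+\sigma_i,\mu_x+\sigma_i,\mu_y+\sigma_i)$.
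\STATE Set $u^t=v^{m+1}$ and $r^t=e^{m+1}-\sum_{j=1}^m\nu_j(u^t-v^j)$. If $\norm{r^t}\le\epsilon$, stop and output $(u^t,r^t)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The next theorem, proved in Subsection~\ref{pf:scsc}, gives the bound~\eqref{eq:kmz} for this method.

\begin{theorem}\label{thm:scsc}
Suppose that Assumptions~\ref{ass:scsc} and~\ref{ass:sub} hold. Then Algorithm~\ref{alg:scsc} outputs an $\epsilon$-stationary point, and its number of evaluations is at most
\[
\frac{4C_0L}{\sqrt{\mu_x\mu_y}}\left(3+\log_2\left(1+\frac{\mu_y\norm{u^0-u^*}}\epsilon\right)\right).
\]
\end{theorem}

\section{First-order methods based on the unsigned gradient}\label{sec:grad}

\subsection{A fractional extragradient method for convex--concave problems}\label{sec:frac}
We now drop strong convexity and strong concavity. Let $H$ be finite on $\R^d$. The oracle returns a vector $G(u)$ with $JG(u)\in T(u)$, which equals $\nabla H(u)$ wherever $H$ is differentiable. We call such a map $G$ an \emph{unsigned subgradient} of $H$. Our analysis uses only the following properties of $G$.

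\begin{assumption}\label{ass:G}
\begin{enumerate}
\item $\norm{G(u)-G(v)}\le L\norm{u-v}+M$ for all $u,v\in\R^d$, where $L,M\ge0$ and $L+M>0$.
\item $JG$ is monotone.
\item There is a point $u^*$ with $\norm{u^0-u^*}\le R$ such that, for all $u,v\in\R^d$,
\begin{equation}\label{eq:three}
\begin{aligned}[b]
&\ip{G(u)}{v-u^*}-\ip{G(v)}{u-u^*}\\
&\quad\le\ip{JG(u)}{u-u^*}+\ip{JG(v)}{v-u^*}+\ip{J(G(u)-G(v))}{u-v}.
\end{aligned}
\end{equation}
\end{enumerate}
\end{assumption}

Condition (i) is taken from~\cite{jnt}. It covers smooth functions ($M=0$), Lipschitz functions ($L=0$), and composite functions $f+p-q$ with smooth convex--concave $f$ and Lipschitz convex $p,q$. The other two conditions hold automatically for minimax problems.

\begin{proposition}\label{prop:three}
If $H$ is finite, satisfies Assumption~\ref{ass:main}, and $\norm{u^0-u^*}\le R$, then every unsigned subgradient of $H$ satisfies Assumption~\ref{ass:G}(ii) and (iii).
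\end{proposition}

To exploit~\eqref{eq:three}, we evaluate $G$ at pairs of points, as dimer methods do~\cite{dimer}, but we do not keep the two points close. For $z=(a,b)\in\R^d\times\R^d$, define
\begin{equation}\label{eq:W}
u^\pm=a\pm\frac b{\sqrt3},\qquad g=\frac{G(u^+)+G(u^-)}2,\qquad s=\frac{\sqrt3\,(G(u^+)-G(u^-))}2,\qquad W(z)=(s,-g).
\end{equation}
Let $z^*=(u^*,0)$. We show in Lemma~\ref{lem:lift} that $\ip{W(z)}{V(z-z^*)}\ge0$, where $V$ is an orthogonal matrix with eigenvalues $e^{\pm i\pi/3}$. The unknown reflection has thus become an unknown rotation by $60^\circ$.

An extragradient method sums the operator values it has seen, and summation shifts the phase of a signal by up to $90^\circ$. Its analysis allows a total shift of $90^\circ$, which leaves no room for $V$. Summation of fractional order $\alpha$ shifts the phase by at most $\alpha\cdot90^\circ$, so any $\alpha<1/3$ leaves enough room. The weights below are the classical Gr\"unwald--Letnikov weights~\cite{lubich}. The link between fractional order and stability sectors is well known in control theory~\cite{matignon}.

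\begin{algorithm}[H]
\caption{A fractional extragradient method}\label{alg:frac}
\begin{algorithmic}[1]
\REQUIRE $G$, $L$, $M$, $R$, $u^0\in\R^d$, and an integer $N\ge3$.
\STATE Set $\delta=1/\log N$, $\alpha=(1-\delta)/3$, $\eta=(16L/\delta+2MN^{\alpha/2}/R)^{-1}$, and $z^0=(u^0,0)$.
\STATE Set $\omega_0=1$ and $\omega_j=\omega_{j-1}(j-1+\alpha)/j$ for $j\ge1$.
\FOR{$k=1,\ldots,N$}
\STATE Set $\hat z^k=z^0-\eta\sum_{j=1}^{k-1}\omega_{k-j}w^j$, \ $z^k=(a^k,b^k)=\hat z^k-\eta W(\hat z^k)$, \ and $w^k=W(z^k)$.
\ENDFOR
\STATE Let $v^1,\ldots,v^{2N}$ be the points $a^k\pm b^k/\sqrt3$, $1\le k\le N$. Output their mean $\bar u$ and the number
\[
\Gamma=\Bigl\|\frac1{2N}\sum_{j=1}^{2N}G(v^j)(v^j-u^0)^T\Bigr\|_*+R\,\Bigl\|\frac1{2N}\sum_{j=1}^{2N}G(v^j)\Bigr\|.
\]
\end{algorithmic}
\end{algorithm}

\begin{remark}
With $\alpha=1$, step~4 would be the extragradient method~\cite{korp} applied to $W$. The number $\Gamma$ bounds the accuracy certificate of~\cite{nor} for all partitions at once, and it needs no further evaluations. When $M=0$, the iterates do not depend on $R$.
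\end{remark}

Proposition~\ref{prop:three} and the following theorem are proved in Subsection~\ref{pf:frac}.

\begin{theorem}\label{thm:frac}
Suppose that Assumption~\ref{ass:G} holds. Then Algorithm~\ref{alg:frac} uses $4N$ evaluations of $G$, and
\begin{equation}\label{eq:rate}
\wgap_R(\bar u)\le\Gamma\le2^{14}\,\frac{LR^2\log^3N}{N^{1/3}}+2^{10}\,\frac{MR\log^2N}{N^{1/6}}.
\end{equation}
If $G$ is an unsigned subgradient of $H$, then also $\gap_R(\bar u)\le\Gamma$. If $M=0$, then
\begin{equation}\label{eq:gradrate}
\min_{1\le j\le2N}\norm{G(v^j)}\le2^9\,\frac{LR\log^2N}{N^{1/6}}.
\end{equation}
\end{theorem}

\subsection{Lower complexity bounds}\label{sec:lower}
In this subsection a deterministic method may choose each query, and its output, as an arbitrary function of the previous answers. We take $u^0=0$. Both theorems are proved in Subsection~\ref{pf:lower}.

\begin{theorem}\label{thm:lower}
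Let $L,R>0$ and $N\ge1$. In each of the following cases there is a dimension $d$ with the following property. For every deterministic method on $\R^d$ that makes $N$ evaluations and outputs $\bar u$, there are a reflection $J$ and an affine $L$-Lipschitz map $G$, with a zero of norm at most $R$, such that
\begin{enumerate}
\item $JG$ is monotone and $\wgap_R(\bar u)\ge LR^2/(128\log(8N))$;
\item Assumption~\ref{ass:G} holds with $M=0$ and $\wgap_R(\bar u)\ge LR^2/(256N^{1/3})$.
\end{enumerate}
\end{theorem}

\begin{remark}
By (i), a weak gap of $\epsilon$ requires at least $\frac18\exp(LR^2/(128\epsilon))$ evaluations if only monotonicity is known. By (ii) and Theorem~\ref{thm:frac}, adding~\eqref{eq:three} reduces the complexity to $(LR^2/\epsilon)^3$, up to logarithmic factors. The maps constructed in the proof are not gradients. Hence (ii) leaves open a better exponent for minimax problems, but shows that it cannot be derived from Assumption~\ref{ass:G} alone.
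\end{remark}

The methods in~\cite[Section~3]{kmz} allow $H$ to be nonconvex in $x$. With the unsigned oracle this is impossible, even under strong concavity in $y$.

\begin{theorem}\label{thm:nc}
Let $d\ge N+3$. Consider a deterministic method on $\R^d$ that makes $N$ evaluations of $(H,\nabla H)$ and outputs $\bar u$. There are a partition $\R^d=X\oplus Y$ and a function $H$ that is $1$-strongly concave in $y$ and has a $22$-Lipschitz gradient, such that $H^*=\min_x\max_yH(x,y)$ is attained, $\max_yH(0,y)-H^*\le1/4$, and $\norm{\nabla H(\bar u)}\ge1$.
\end{theorem}

\section{Proofs of the main results}\label{sec:proofs}

\subsection{Proof of the result in Subsection~\ref{sec:contract}}\label{pf:contract}
We need two lemmas, both under Assumptions~\ref{ass:scsc} and~\ref{ass:sub}. For $r\in T(u)$, define
\[
\phi(u,r)=H(u^*)-H(u)+\frac2{\mu_x}\norm{r_x}^2.
\]
With the coefficient $1/(2\mu_x)$ in place of $2/\mu_x$, this is the optimality gap of the convex reformulation used in~\cite{kg,kmz}. Potentials of this type go back to Brayton and Moser~\cite{bm}. In that reformulation the subgradient is $(-r_x,r_y)$. The first lemma shows that $r$ itself can be used.

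\begin{lemma}\label{lem:phi}
For all $r\in T(u)$ and $r'\in T(u')$,
\begin{equation}\label{eq:phi}
\phi(u',r')-\phi(u,r)\le\ip{r'}{u'-u}+\frac4{\mu_x}\norm{r'}^2-\frac{\mu_y}4\norm{u'-u}^2.
\end{equation}
In particular, $\phi(u,r)\ge\frac{\mu_y}4\norm{u-u^*}^2$.
\end{lemma}
\begin{proof}
The first two terms on the right of~\eqref{eq:basic} add up to $\ip{r'}{u'-u}+\ip{r_x+r'_x}{x-x'}$. By Young's inequality,
\[
\ip{r_x+r'_x}{x-x'}\le\frac2{\mu_x}\bigl(\norm{r_x}^2+\norm{r'_x}^2\bigr)+\frac{\mu_x}4\norm{x-x'}^2.
\]
Adding $\frac2{\mu_x}(\norm{r'_x}^2-\norm{r_x}^2)$ to both sides of~\eqref{eq:basic} and using $\mu_y\le\mu_x$ gives~\eqref{eq:phi}. The last claim is the case $(u',r')=(u^*,0)$.
\end{proof}

The second lemma bounds the inner cost. Its proof adapts that of~\cite[Lemma~1]{kmz}.

\begin{lemma}\label{lem:inner}
Each iteration of Algorithm~\ref{alg:contract} uses at most $2+N_{\mcA}+340C_{\mcA}L/\mu_x$ evaluations and yields $r^{k+1}\in T(u^{k+1})$.
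\end{lemma}
\begin{proof}
Let $w$ be the zero of $F_k+B$. Since $w=(I+\gamma B)^{-1}(w-\gamma F_k(w))$ and the resolvent is nonexpansive,
\[
\norm{\hat c^k-w}\le\norm{c^k-w}+\tau\norm{u^k-w}\le2\norm{c^k-w}+\tau\norm{u^k-c^k}.
\]
Let $(u,e)$ be the pair given by Assumption~\ref{ass:sub} for $\vartheta=\lambda/20$, and let $r=e-\lambda(u-c^k)\in T(u)$. Strong monotonicity gives $\lambda\norm{u-w}\le\norm e$. Hence $\lambda\norm{c^k-w}\le\lambda\norm{u-c^k}+\norm e\le\norm r+2\norm e$, and
\[
20\norm e\le\lambda\norm{\hat c^k-w}\le2\norm r+4\norm e+\lambda\tau\norm{u^k-c^k}.
\]
This implies~\eqref{eq:test}. Including the computation of $\hat c^k$, the cost is at most $1+N_{\mcA}+\lceil20C_{\mcA}(L+\lambda)/\lambda\rceil$. Finally, $(L+\lambda)/\lambda\le17L/\mu_x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:contract}]
Let $Q=\mu_x/\mu_y$. The evaluation bound and the inclusion follow from Lemma~\ref{lem:inner} and $K\le13\sqrt Q$. Put
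\[
A_k=\frac{2k(k+1)}{\mu_x},\qquad a_k=A_{k+1}-A_k=\frac{4(k+1)}{\mu_x},\qquad P_k=A_k\phi(u^k,r^k)+\frac12\norm{z^k-u^*}^2,
\]
where $P_0=\frac12\norm{u^0-u^*}^2$. Then $A_{k+1}c^k=A_ku^k+a_kz^k$ and $a_k^2/2\le4A_{k+1}/\mu_x$.

Fix $k$ and write $r=r^{k+1}$. Apply~\eqref{eq:phi} with $(u',r')=(u^{k+1},r)$ twice: against $(u^k,r^k)$ with weight $A_k$, which is omitted for $k=0$, and against $(u^*,0)$ with weight $a_k$. Then add the identity
\[
\frac12\norm{z^{k+1}-u^*}^2-\frac12\norm{z^k-u^*}^2=-a_k\ip r{z^k-u^*}+\frac{a_k^2}2\norm r^2.
\]
Since $8/\mu_x=1/(2\lambda)$, the result is
\[
P_{k+1}-P_k\le A_{k+1}\Bigl(\ip r{u^{k+1}-c^k}+\frac{\norm r^2}{2\lambda}\Bigr).
\]
By~\eqref{eq:test} and Young's inequality,
\[
\lambda\ip r{u^{k+1}-c^k}=\ip r{e^{k+1}}-\norm r^2\le-\frac34\norm r^2+\frac{\lambda^2\tau^2}{32}\norm{u^k-c^k}^2.
\]
Using $\lambda A_{k+1}\le(k+2)^2/8$ and $c^k-u^k=2(z^k-u^k)/(k+2)$, we obtain
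\begin{equation}\label{eq:P}
P_{k+1}+\frac{4A_{k+1}}{\mu_x}\norm{r^{k+1}}^2\le P_k+\frac{\tau^2}{64}\norm{z^k-u^k}^2.
\end{equation}

The last term vanishes for $k=0$. For $k\ge1$, Lemma~\ref{lem:phi} and $A_k\ge4/\mu_x$ give $\norm{u^k-u^*}^2\le QP_k$ and $\norm{z^k-u^*}^2\le2P_k$, so $\norm{z^k-u^k}^2\le6QP_k$. As $Q\le K^2$ and $\tau=K^{-2}$, the right side of~\eqref{eq:P} is at most $(1+\frac1{2K})P_k$. Therefore
\[
\frac{\mu_yA_K}4\norm{u^K-u^*}^2+\frac{4A_K}{\mu_x}\norm{r^K}^2\le\Bigl(1+\frac1{2K}\Bigr)^KP_0\le\norm{u^0-u^*}^2.
\]
Since $A_K\ge2K^2/\mu_x\ge288/\mu_y\ge288/\mu_x$, the two coefficients on the left are at least $72\ge8^2$ and $1152/\mu_x^2\ge(32/\mu_x)^2$. This proves both estimates.
\end{proof}

\subsection{Proof of the result in Subsection~\ref{sec:scsc}}\label{pf:scsc}
\begin{proof}[Proof of Theorem~\ref{thm:scsc}]
Fix an iteration $t$ and let $\rho=\norm{u^{t-1}-u^*}$. The operator $T_i=T+\sum_{j=1}^i\nu_j(\cdot-v^j)$ comes from a problem that satisfies Assumption~\ref{ass:scsc} with the parameters in step~3. Since $\sigma_i\le\mu_x\le L$, Theorem~\ref{thm:contract} bounds the cost of the iteration by
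\[
\sum_{i=0}^m\frac{2C_0L}{\sqrt{4^i\mu_x\mu_y}}\le\frac{4C_0L}{\sqrt{\mu_x\mu_y}}.
\]

Let $v_*^i$ be the zero of $T_i$. For $i\ge1$ we have $\nu_i(v^i-v^i_*)\in T_{i-1}(v^i_*)$, so monotonicity gives $\ip{v^i-v^i_*}{v^i_*-v_*^{i-1}}\ge0$. Together with Theorem~\ref{thm:contract}, this yields
\[
\norm{v^i-v^i_*}\le\norm{v^i-v_*^{i-1}}\le\tfrac18\norm{v^{i-1}-v_*^{i-1}}.
\]
Consequently, for $0\le i\le m$,
\[
\norm{v^i-v^i_*}\le8^{-i}\rho,\qquad\norm{v^{i+1}-v^i}\le\tfrac98\,8^{-i}\rho,\qquad\norm{u^t-v^i}\le\tfrac97\,8^{-i}\rho.
\]
It follows that $\norm{u^t-u^*}\le\norm{u^t-v^1}+\norm{v^1-u^*}\le(\frac9{56}+\frac18)\rho\le\rho/2$. Moreover $r^t\in T(u^t)$, and $\mu_x<4^{m+1}\mu_y$ gives
\[
\norm{r^t}\le\frac{2\mu_x}{32}\,8^{-m}\rho+\frac97\sum_{j=1}^m\nu_j8^{-j}\rho\le\Bigl(\frac14+\frac{27}{28}\Bigr)\mu_y\rho\le2\mu_y\rho.
\]
By induction, $\norm{r^t}\le2^{2-t}\mu_y\norm{u^0-u^*}$. The algorithm therefore stops within $3+\log_2(1+\mu_y\norm{u^0-u^*}/\epsilon)$ iterations.
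\end{proof}

\subsection{Proofs of the results in Subsection~\ref{sec:frac}}\label{pf:frac}
\begin{proof}[Proof of Proposition~\ref{prop:three}]
Condition (ii) holds because $T$ is monotone. If $Jg\in T(u)$ and $Jg'\in T(u')$, then~\eqref{eq:basic} with $\mu_x=\mu_y=0$ can be written as
\[
2\bigl(H(u)-H(u')\bigr)\le\ip{g+g'}{u-u'}+\ip{J(g-g')}{u-u'}.
\]
Apply this to the ordered pairs $(u,v)$, $(v,u^*)$ and $(u^*,u)$, using the vectors $G(u)$, $G(v)$ and $0$ at the points $u$, $v$ and $u^*$. In the sum of the three inequalities, the function values cancel. The terms without $J$ add up to $\ip{G(v)}{u-u^*}-\ip{G(u)}{v-u^*}$, and the terms with $J$ add up to the right side of~\eqref{eq:three}.
\end{proof}

The proof of Theorem~\ref{thm:frac} rests on two lemmas. The first describes the map $W$.

\begin{lemma}\label{lem:lift}
Suppose that Assumption~\ref{ass:G} holds, and define $V(a,b)=\frac12(a+\sqrt3Jb,\;b-\sqrt3Ja)$. Then $V$ is orthogonal, its eigenvalues are $e^{\pm i\pi/3}$, and for all $z,z'\in\R^{2d}$,
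\[
\ip{W(z)}{V(z-z^*)}\ge0,\qquad\norm{W(z)-W(z')}^2\le6L^2\norm{z-z'}^2+6M^2.
\]
\end{lemma}
\begin{proof}
Since $J=J^T$ and $J^2=I$, we have $V^TV=I$ and $V+V^T=I$. So the eigenvalues of $V$ have modulus $1$ and real part $1/2$.

By~\eqref{eq:W}, $G(u^\pm)=g\pm s/\sqrt3$. Hence~\eqref{eq:three} with $(u,v)=(u^-,u^+)$ reads
\[
\frac2{\sqrt3}\bigl(\ip gb-\ip s{a-u^*}\bigr)\le2\ip{Jg}{a-u^*}+\Bigl(\frac23+\frac43\Bigr)\ip{Js}b.
\]
The right side minus the left side equals $\frac4{\sqrt3}\ip{W(z)}{V(z-z^*)}$, which proves the first inequality.

Let $\Delta$ denote the difference between the values of a quantity at $z$ and $z'$. Then
\[
\norm{\Delta W}^2\le3\norm{\Delta g}^2+\norm{\Delta s}^2=\frac32\sum_\pm\norm{\Delta G(u^\pm)}^2\le3L^2\sum_\pm\norm{\Delta u^\pm}^2+6M^2.
\]
Since $\sum_\pm\norm{\Delta u^\pm}^2\le2\norm{\Delta z}^2$, the second inequality follows.
\end{proof}

The second lemma describes fractional summation. For a sequence $w=(w^1,\ldots,w^N)$ in $\R^{2d}$, let $(\Lambda w)^k=\sum_{j=1}^k\omega_{k-j}w^j$. Inner products and norms of sequences are those of $\R^{2dN}$, and $2d\times2d$ matrices act on sequences term by term.

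\begin{lemma}\label{lem:frac}
Let $\delta$ and $\alpha$ be as in Algorithm~\ref{alg:frac}, and $V$ as in Lemma~\ref{lem:lift}. For every sequence $w$ there is $E\ge0$ such that
\begin{enumerate}
\item $|\ip w{U\Lambda w}|\le E^2$ for every matrix $U$ with $\norm U\le1$;
\item $\ip w{V\Lambda w}\ge\delta E^2/2$;
\item $\norm w\le\frac98E$ and $\norm{\sum_{k=1}^Nw^k}\le2N^{(1-\alpha)/2}E$.
\end{enumerate}
\end{lemma}
\begin{proof}
Note that $0<\delta<1$ and $0<\alpha<1/3$. For $0<|\theta|\le\pi$, let $\hat w(\theta)=\sum_kw^ke^{ik\theta}$ and $\Omega(\theta)=(1-e^{i\theta})^{-\alpha}$, with the principal branch. Define
\[
E^2=\frac1{2\pi}\int_{-\pi}^\pi|\Omega(\theta)|\,\norm{\hat w(\theta)}^2\,d\theta.
\]
For $0<t<1$, the binomial series gives $(1-te^{i\theta})^{-\alpha}=\sum_{j\ge0}\omega_jt^je^{ij\theta}$. As $t\to1$, these functions converge to $\Omega$ in $L^1$ by dominated convergence, because $|1-te^{i\theta}|\ge\frac12|1-e^{i\theta}|$. So the $j$th Fourier coefficient of $\Omega$ is $\omega_j$ for $j\ge0$ and zero for $j<0$. Hence, for every real matrix $U$,
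\begin{equation}\label{eq:fourier}
\ip w{U\Lambda w}=\frac1{2\pi}\int_{-\pi}^\pi\operatorname{Re}\bigl(\Omega(\theta)\,\hat w(\theta)^*U\hat w(\theta)\bigr)\,d\theta.
\end{equation}
This gives (i).

Since $\operatorname{Re}(1-e^{i\theta})\ge0$, we have $|\arg\Omega(\theta)|\le\alpha\pi/2$. The matrix $\Omega(\theta)V$ is normal. Its eigenvalues have modulus $|\Omega(\theta)|$, and their arguments are at most $\pi/3+\alpha\pi/2=\pi/2-\delta\pi/6$ in absolute value. For $U=V$, the integrand in~\eqref{eq:fourier} is therefore at least $\sin(\delta\pi/6)|\Omega|\norm{\hat w}^2$. By concavity, $\sin(\delta\pi/6)\ge\delta/2$. This gives (ii).

The first bound in (iii) follows from Parseval's identity, $|\Omega|\ge2^{-1/3}$, and $2^{1/6}\le9/8$. For the second, let $D(\theta)=\sum_{k=1}^Ne^{-ik\theta}$, so that $\sum_kw^k=\frac1{2\pi}\int_{-\pi}^\pi D\hat w\,d\theta$. We have $|D|\le\min\{N,\pi/|\theta|\}$ and $|\Omega|^{-1}\le|\theta|^\alpha$. By the Cauchy--Schwarz inequality,
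\[
\Bigl\|\sum_kw^k\Bigr\|^2\le\frac{E^2}\pi\int_0^\infty\theta^\alpha\min\Bigl\{N^2,\frac{\pi^2}{\theta^2}\Bigr\}\,d\theta=\frac{2\pi^\alpha}{1-\alpha^2}N^{1-\alpha}E^2\le4N^{1-\alpha}E^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:frac}]
Each iteration evaluates $W$ twice, and hence $G$ four times. Let $w=(w^k)$ be the sequence generated by the algorithm, let $E$ be given by Lemma~\ref{lem:frac}, and put
\[
e^k=w^k-W(\hat z^k),\qquad S=\frac R{\eta N^{\alpha/2}}=\frac{16LR}{\delta N^{\alpha/2}}+2M.
\]
By step~4,
\begin{equation}\label{eq:z}
z^k-z^0=-\eta(\Lambda w)^k+\eta e^k.
\end{equation}

We first bound $E$. Since $z^k-\hat z^k=-\eta(w^k-e^k)$, Lemma~\ref{lem:lift} gives
\[
\norm e\le\sqrt6\,\eta L(\norm w+\norm e)+\sqrt{6N}M.
\]
As $\eta L\le\delta/16\le1/16$, this implies $\norm e\le3(\eta L\norm w+\sqrt NM)$. By Lemma~\ref{lem:frac}(iii) and $2M\le S$,
\begin{equation}\label{eq:err}
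\norm w\norm e\le\frac\delta4E^2+2\sqrt NSE,\qquad R\,\Bigl\|\sum_kw^k\Bigr\|\le2\eta\sqrt NSE.
\end{equation}
Now sum the first inequality of Lemma~\ref{lem:lift} over the points $z^k$. Using~\eqref{eq:z}, $\norm{z^0-z^*}\le R$, Lemma~\ref{lem:frac}(ii) and~\eqref{eq:err}, we obtain
\[
0\le\sum_k\ip{w^k}{V(z^k-z^*)}\le R\,\Bigl\|\sum_kw^k\Bigr\|-\frac{\eta\delta}2E^2+\eta\norm w\norm e\le\eta\Bigl(4\sqrt NSE-\frac\delta4E^2\Bigr).
\]
Therefore
\begin{equation}\label{eq:E}
E\le16\sqrt NS/\delta.
\end{equation}

We next bound $\Gamma$. Write $w^k=(s^k,-g^k)$. Let $C$ be any $d\times d$ matrix with $\norm C\le1$, and let $U(a,b)=(Cb/3,-Ca)$, so that $\norm U\le1$. By~\eqref{eq:W},~\eqref{eq:z} and Lemma~\ref{lem:frac}(i),
\begin{align*}
\frac12\sum_{j=1}^{2N}\ip{G(v^j)}{C(v^j-u^0)}&=\sum_k\Bigl(\ip{g^k}{C(a^k-u^0)}+\frac13\ip{s^k}{Cb^k}\Bigr)\\
&=\sum_k\ip{w^k}{U(z^k-z^0)}\le\eta E^2+\eta\norm w\norm e.
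\end{align*}
The supremum of the left side over $C$ is $N$ times the first term of $\Gamma$. The second term of $\Gamma$ equals $R\norm{\sum_kg^k}/N$, which is at most $R\norm{\sum_kw^k}/N$. By~\eqref{eq:err} and~\eqref{eq:E},
\[
\Gamma\le\frac\eta N\Bigl(\frac54E^2+4\sqrt NSE\Bigr)\le\frac{384\,\eta S^2}{\delta^2}=\frac{384}{\delta^2}\Bigl(\frac{16LR^2}{\delta N^\alpha}+\frac{2MR}{N^{\alpha/2}}\Bigr).
\]
Since $N^{-\alpha}=\exp(1/3)N^{-1/3}$, this proves the second inequality in~\eqref{eq:rate}.

Now let $\norm{v-u^0}\le R$. Taking $C=J$ in the dual description of the nuclear norm gives
\[
\frac1{2N}\sum_{j=1}^{2N}\ip{JG(v^j)}{v^j-v}\le\Gamma.
\]
By monotonicity, the left side is at least $\ip{JG(v)}{\bar u-v}$, so $\wgap_R(\bar u)\le\Gamma$. If $G$ is an unsigned subgradient of $H$, the $j$th summand is at least $H(v^j_x,v_y)-H(v_x,v^j_y)$. This expression is convex in $v^j$, so $\gap_R(\bar u)\le\Gamma$.

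Finally, by Lemma~\ref{lem:frac}(iii) and~\eqref{eq:E},
\[
\frac1{2N}\sum_{j=1}^{2N}\norm{G(v^j)}^2=\frac1N\sum_k\Bigl(\norm{g^k}^2+\frac13\norm{s^k}^2\Bigr)\le\frac{\norm w^2}N\le\Bigl(\frac{18S}\delta\Bigr)^2.
\]
For $M=0$ this gives~\eqref{eq:gradrate}, since $288\exp(1/6)\le2^9$.
\end{proof}

\subsection{Proofs of the results in Subsection~\ref{sec:lower}}\label{pf:lower}
Call a compact set $\mathcal S\subset\C$ \emph{$N$-hard} if $|P(0)|\le2\max_{\mathcal S}|P|$ for every complex polynomial $P$ of degree at most $N$. The first lemma gives two such sets. It uses Bernstein's lemma~\cite[Section~5.5]{ransford}: if $\deg P\le n$ and $|P|\le1$ on $[-1,1]$, then $|P(t)|\le\max_\pm|t\pm\sqrt{t^2-1}|^n$ for all $t\in\C$.

\begin{lemma}\label{lem:sets}
Let $\sigma=1/\log(8N)$ and $\rho=1/(2N^{1/3})$. The following sets are $N$-hard:
\[
\mathcal S_1=\{\pm\sigma+it:\ t\in[-1,1]\},\qquad\mathcal S_2=\{\zeta\in\C:\ \zeta^6\in[\rho^6,1]\}.
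\]
\end{lemma}
\begin{proof}
Let $\deg P\le N$ and $|P|\le1$ on $\mathcal S_1$. Every point of the rectangle $[-\sigma,\sigma]+i[-1,1]$ is within $\sqrt2$ of $\sigma$ or of $-\sigma$. Bernstein's lemma, applied to the nearer vertical side, gives $|P|\le(\sqrt2+\sqrt3)^N\le4^N$ on the rectangle. The function
\[
\psi(s+it)=\frac{2\cos(s/\sigma)\cosh(t/\sigma)}{\cosh(1/\sigma)}
\]
is harmonic, nonnegative on the rectangle, and at least $2\cos1\ge1$ on its horizontal sides. Hence $\log|P|\le(N\log4)\psi$ on the boundary. Since $\log|P|$ is subharmonic, the same holds at $0$. As $\psi(0)\le4\exp(-1/\sigma)=1/(2N)$, we get $|P(0)|\le2$.

Now let $|P|\le1$ on $\mathcal S_2$. This set is invariant under rotation by $\pi/3$. We can write $\frac16\sum_{j=0}^5P(e^{ij\pi/3}\zeta)=\tilde P(\zeta^6)$, where $\deg\tilde P\le N/6$, $\tilde P(0)=P(0)$, and $|\tilde P|\le1$ on $[\rho^6,1]$. Bernstein's lemma on this interval, with $\rho^3=1/(8N)$, gives
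\[
|P(0)|\le\Bigl(\frac{1+\rho^3}{1-\rho^3}\Bigr)^{N/6}\le\exp(\rho^3N/2)\le2.\qedhere
\]
\end{proof}

The second lemma turns a hard set into a hard operator by the resisting-oracle argument of Nemirovsky~\cite{nem92}.

\begin{lemma}\label{lem:resist}
Let $\mathcal S$ be $N$-hard, with $|\zeta|\le L$ and $|\operatorname{Re}\zeta|\ge\mu>0$ on $\mathcal S$. There is a dimension $d$ such that, for every deterministic method on $\R^d$ with $N$ evaluations, there are a reflection $J$ and an affine $L$-Lipschitz map $G$ with the following properties: $JG$ is $\mu$-strongly monotone, the zero $u^*$ of $G$ has norm $R/2$, and $\wgap_R(\bar u)\ge\mu R^2/64$. If $|\operatorname{Im}\zeta|\le\sqrt3\,|\operatorname{Re}\zeta|$ on $\mathcal S$, then $G$ also satisfies~\eqref{eq:three}.
\end{lemma}
\begin{proof}
On the polynomials of degree at most $N$, consider the functionals $P\mapsto2e^{i\theta}P(\zeta)$ with $\theta\in\R$ and $\zeta\in\mathcal S$. Their convex hull is compact. By hardness and the separation theorem, it contains $P\mapsto P(0)$. So there are $\zeta_1,\ldots,\zeta_n\in\mathcal S$ and $c_1,\ldots,c_n\in\C$ with $\sum_j|c_j|\le2$ and $P(0)=\sum_jc_jP(\zeta_j)$ for all such $P$.

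On $\C^n$, regarded as $\R^{2n}$, let $A=\operatorname{diag}(\zeta_j)$, $J_0=\operatorname{diag}(\operatorname{sign}\operatorname{Re}\zeta_j)$, and $w=(|c_j|^{1/2})_j$. If $\deg P\le N$ and $P(0)=1$, then
\[
\frac{\norm w^2}2\le1\le\sum_j|c_j||P(\zeta_j)|\le\norm w\,\norm{P(A)w}.
\]
Thus $\norm{P(A)w}\ge\norm w/2$. This inequality is homogeneous in $w$, so we rescale $w$ to have norm $R/2$.

Let $G_0(u)=A(u-w)$, and let $\mathcal K_k$ be the real span of $Aw,\ldots,A^kw$, with $\mathcal K_0=\{0\}$. Then $G_0(\mathcal K_{k-1})\subseteq\mathcal K_k$, and every point of $\mathcal K_N$ is at distance at least $R/4$ from $w$. Also $\dim\mathcal K_k=k$ for $k\le N$. Otherwise $\mathcal K_N$ would be invariant under the invertible map $A$, and it would contain $w$. Choose an orthonormal basis $e_1,\ldots,e_{2n}$ such that $e_1,\ldots,e_k$ span $\mathcal K_k$ for every $k\le N$.

Let $d=2n+N+1$. For a linear isometry $Q:\R^{2n}\to\R^d$, set
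\[
G(u)=QG_0(Q^Tu)+\mu(I-QQ^T)u,\qquad J=QJ_0Q^T+I-QQ^T,\qquad u^*=Qw.
\]
Then $J$ is a reflection, $G$ is $L$-Lipschitz, $G(u^*)=0$, and $JG$ is $\mu$-strongly monotone.

We choose $Q$ while the method runs. When it makes its $k$th query $v^k$, we choose a unit vector $Qe_k$ orthogonal to $v^1,\ldots,v^k$ and to $Qe_1,\ldots,Qe_{k-1}$. After it outputs $\bar u$, we complete the orthonormal family with vectors orthogonal to all queries and to $\bar u$. Then $Q^Tv^k\in\mathcal K_{k-1}$. So $G(v^k)$ depends only on $Qe_1,\ldots,Qe_k$, and each query can be answered when it is made. Moreover $Q^T\bar u\in\mathcal K_N$, and hence $\norm{\bar u-u^*}\ge\norm{Q^T\bar u-w}\ge R/4$.

Let $v$ be the point of the segment $[u^*,\bar u]$ at distance $R/8$ from $u^*$. Then $\norm v\le R$, and $\bar u-v=t(v-u^*)$ for some $t\ge1$. Therefore
\[
\wgap_R(\bar u)\ge t\ip{JG(v)}{v-u^*}\ge\mu R^2/64.
\]

For the last claim, both sides of~\eqref{eq:three} split into sums over the $n$ copies of $\C$ and their orthogonal complement. On the complement, the left side is zero and the right side is nonnegative. On the $j$th copy, let $\xi,\chi\in\C$ be the components of $u-u^*$ and $v-u^*$. There the left side is at most $2|\operatorname{Im}\zeta_j||\operatorname{Im}(\xi\bar\chi)|$. The right side is $|\operatorname{Re}\zeta_j|$ times
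\[
|\xi|^2+|\chi|^2+|\xi-\chi|^2=\frac12|\xi+\chi|^2+\frac32|\xi-\chi|^2\ge\sqrt3\,|\xi+\chi||\xi-\chi|\ge2\sqrt3\,|\operatorname{Im}(\xi\bar\chi)|.
\]
Hence~\eqref{eq:three} holds. This last computation is the known fact that plane rotations by at most $\pi/3$ are $3$-cyclically monotone~\cite{asplund}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
A positive multiple of an $N$-hard set is $N$-hard. For (i), apply Lemma~\ref{lem:resist} to $\frac L2\mathcal S_1$ with $\mu=L/(2\log(8N))$. For (ii), note that the arguments of the points of $\mathcal S_2$ are multiples of $\pi/3$. So $|\operatorname{Im}\zeta|\le\sqrt3\,|\operatorname{Re}\zeta|$ and $|\operatorname{Re}\zeta|\ge\rho/2$ on $\mathcal S_2$. Apply Lemma~\ref{lem:resist} to $L\mathcal S_2$ with $\mu=L/(4N^{1/3})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nc}]
On $\R^2$, define
\[
\varphi(s,t)=s+4(t-s)_+^2-2(t-2s)_+^2-t^2.
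\]
This function is continuously differentiable and piecewise quadratic, with Hessians between $-22I$ and $16I$. Along the unit direction $(1,1)/\sqrt2$, its second term is constant, its third is concave, and its fourth is $1$-strongly concave. On the axis $t=0$,
\[
\partial_t\varphi(s,0)=8(-s)_+-4(-2s)_+=0,\qquad\partial_s\varphi(s,0)=1+8(-s)_+\ge1.
\]
Let $\Psi(c)=\max_{t-s=c}\varphi(s,t)$. We have $\varphi(c,2c)=c$ for $c\ge0$ and $\varphi(-c,0)=-c$ for $c\le0$, so $\Psi(c)\ge|c|$. Since $\Psi$ is lower semicontinuous, it attains its minimum, which is nonnegative. Also $\Psi(0)=\max_s\{s-2(-s)_+^2-s^2\}=1/4$.

Fix a unit vector $e\in\R^d$. Answer each query $u$ with the value $\varphi(\ip eu,0)$ and the gradient $\partial_s\varphi(\ip eu,0)\,e$. Since $d\ge N+3$, there is a unit vector $e'$ orthogonal to $e$, to all queries, and to $\bar u$. Set
\[
H(u)=\varphi(\ip eu,\ip{e'}u),\qquad Y=\operatorname{span}\{e+e'\},\qquad X=Y^\perp.
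\]
Because $\partial_t\varphi(s,0)=0$, all answers are correct for $H$. Moreover $\norm{\nabla H(\bar u)}=\partial_s\varphi(\ip e{\bar u},0)\ge1$. The remaining claims follow from the properties of $\varphi$ and from $\max_yH(x,y)=\Psi(\ip{e'-e}x)$.
\end{proof}

\end{document}
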